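\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Lb}{\mathbb L}
\newcommand{\En}{\mathcal E}
\newcommand{\Gd}{\mathcal G}
\newcommand{\Rg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tJ}{\widetilde J}
\newcommand{\tH}{\widetilde H}
\newcommand{\hS}{\widehat S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Minimax localization and asymptotic normality of penalized maximum likelihood estimation for multidimensional change-in-velocity detection}
\author{Claude}
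\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of the global penalized maximum-likelihood estimator of changes in velocity when neither the number of segments $k_0$ nor the dimension $d$ is fixed. The data are $n$ Gaussian observations of a continuous piecewise-linear curve in $\R^d$. For fixed $k_0$ and $d$, compact parameter spaces, and segment lengths and jumps bounded below, Do, Do and McKinley proved consistency at rate $(\log n/n)^{1/2}$. We replace these restrictions by the condition that the smallest local signal-to-noise ratio $\En_*$ exceed a constant multiple of $\sqrt{d\log n}+\log n$. With a penalty depending only on $n$ and $d$, the estimator then recovers $k_0$, and each location error has a sub-Gaussian bound free of $\log n$ and $k_0$. The largest error, relative to the local spacing, is of order $\{(\En_*+d)\log k_0\}^{1/2}/\En_*$, and we prove that this is the minimax rate. We also obtain a normal limit for each location, with a variance that is inflated once $d$ is comparable to $\En_*$. The proof bounds the effect of inserting or moving one changepoint uniformly over all the others, and localizes the global optimization by a hole-filling iteration.
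\end{abstract}

\section{Introduction}

For a piecewise-constant mean, multiple changepoint estimation is well understood in finite samples. A changepoint is detectable once a local measure of its strength, its energy, passes a threshold, and it can then be located as accurately as if it were the only one \citep{VFLR}. The threshold is also known for vector-valued data \citep{PCV}. This paper develops a local theory for changes in velocity, where the mean is a continuous piecewise-linear curve in $\R^d$.

The obstacle is continuity. Every fitted segment depends on all the observations and on all the fitted changepoints, so the criterion does not split into local problems. One can compare the fit with the truth on the whole interval at once, but then the errors made at different changepoints add up. Such a comparison also pays for the noise in all $d$ coordinates, although only its fluctuations, of order $\sqrt d$, should matter.

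The closest result is Theorem~4 of \citet{DDM}, on the estimator behind the CPLASS method of \citet{CPLASS}. It gives consistency for the number of segments and a location error $O_\Pb\{(\log n/n)^{1/2}\}$. It requires a fixed dimension, a fixed bound on the number of segments, compact parameter spaces, segment lengths and velocity jumps bounded away from zero, and a penalty of order $(\log n)^\gamma$ with $\gamma>1$.

Most other results concern $d=1$. With a fixed and known number of changes, the rate $n^{-1/2}$ and asymptotic normality are classical \citep{Hinkley,Feder}. For the penalized continuous fit of \citet{CPOP}, \citet{ZEF} prove consistency with the explicit penalty $(2+\epsilon)\log n$, for $o(\log n)$ changes and with a cube-root location bound. \citet{YCX} allow any number $K$ of changes, but use a discontinuous fit, require energies of order $K\log n$, and again obtain a cube-root bound at a kink. They also give a square-root lower bound for a single kink; \citet{Chen} explains the gap between the two rates. Among scanning and recursive methods, the rate $(\log n/n)^{1/2}$ is reached by \citet{NOT} for one change and by \citet{LABS} for a fixed number. \citet{MID} treat vector-valued signals under a condition on the largest coordinate of each jump.

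We analyze the global penalized likelihood estimator itself, with no refitting step. Let $\delta_j$ be the shorter of the two segment lengths at the $j$th changepoint, $\Delta_j$ its velocity jump, and $\En_j=n\delta_j^3\|\Delta_j\|^2/\sigma_0^2$ its energy. If $\En_*=\min_j\En_j\gtrsim\sqrt{d\log n}+\log n$, the number of segments is recovered and
\[
 |\widehat\tau_j-\tau_j^0|\lesssim
 \frac{\sigma_0}{\|\Delta_j\|\sqrt{n\delta_j}}\Bigl(1+\frac d{\En_*}\Bigr)^{1/2},
\]
with sub-Gaussian tails and absolute constants (Theorem~\ref{thm:main}). The resulting bound on the largest error is minimax optimal jointly in the energy, the dimension and the number of segments (Theorem~\ref{thm:lower}). Under mild further conditions each $\widehat\tau_j$ is asymptotically normal, and its variance contains a term proportional to $d$ that is absent from the classical formula (Theorem~\ref{thm:clt}).

Several ideas in the proof come from elsewhere. Local energy conditions, and the two-stage scheme of detection followed by local deviation bounds, follow \citet{VFLR}. The order $\sqrt{d\log n}+\log n$ is that of the dense regime of \citet{PCV}. The geometric decay of projections onto linear splines goes back to \citet{Ciesielski}; see also \citet{Demko}. We use a quasi-interpolant in the style of \citet{SZ}, the hole-filling device of \citet{Widman} from elliptic regularity, and the conjugation argument of \citet{CT}. The first two parts of Lemma~\ref{lem:geometry} are scale-free forms of the approximation bounds of \citet{DDM}.

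\section{Model and estimator}\label{sec:model}

Let $n\ge3$ and $t_i=i/n$. The observations are independent, with
\[
 Y_i\sim\mathcal N_d\bigl(f^0(t_i),\sigma_0^2I_d\bigr),\qquad i=1,\dots,n.
\]
The class $\mathcal F_k$ consists of the continuous maps $[1/n,1]\to\R^d$ that are affine between consecutive members of some sequence of design points $1/n=\tau_0<\tau_1<\dots<\tau_k=1$. Positions and velocities are unrestricted. As in \citet{DDM}, the true changepoints lie on the grid: $f^0\in\mathcal F_{k_0}$ has changepoints $\tau_j^0$ and velocities $V_j^0$. For $1\le j\le K:=k_0-1$, put $\Delta_j=V_{j+1}^0-V_j^0\ne0$ and
\[
 \delta_j=\min(\tau_j^0-\tau_{j-1}^0,\ \tau_{j+1}^0-\tau_j^0),\qquad
 \En_j=\frac{n\delta_j^3\|\Delta_j\|^2}{\sigma_0^2},\qquad
 \En_*=\min_j\En_j,
\]
with $\En_*=\infty$ if $K=0$. Norms without a subscript are Euclidean or Frobenius norms.

Let $k_0\le\overline k\le n-1$. Let $\Omega$ be a relatively closed subinterval of $(0,\infty)$ containing $\sigma_0^2$; it may be a single point or the whole half-line. The estimator is any maximizer
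\begin{equation}\label{eq:est}
 (\widehat f,\widehat\sigma^2,\widehat k)\in
 \argmax_{k\le\overline k,\ f\in\mathcal F_k,\ \sigma^2\in\Omega}
 \Bigl\{2\sum_{i=1}^n\log\mathcal N_d\bigl(Y_i\mid f(t_i),\sigma^2I_d\bigr)-\lambda k\Bigr\},
 \qquad\lambda=d+\beta,
\end{equation}
and its changepoints are $\widehat\tau_1<\widehat\tau_2<\cdots$. The criterion of \citet{DDM} corresponds to $\lambda=(d+1)(\log n)^\gamma$.

It is convenient to divide the data by $\sigma_0$ and to measure time by the index $i$. Then $Y=F+Z\in\R^{n\times d}$, where $Z$ has independent standard normal entries. Write
\[
 m_j=n\tau_j^0,\quad T=\{m_1,\dots,m_K\},\quad \ell_j=n\delta_j,\quad
 D_j=\frac{\Delta_j}{n\sigma_0},\quad \alpha_j=\|D_j\|\sqrt{\ell_j},
\]
so that $\En_j=\|D_j\|^2\ell_j^3=\alpha_j^2\ell_j^2$. The true segments are $J_i=[m_i,m_{i+1}]$, of length $L_i$, for $0\le i\le K$. We write $\|G\|_J$ for the norm of the rows of $G$ with index in $J$.

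A \emph{knot} of $g\in\R^n$ is a point $t\in\{2,\dots,n-1\}$ at which $\nabla^2g(t)=g(t+1)-2g(t)+g(t-1)$ is nonzero. For $S\subseteq\{2,\dots,n-1\}$, let $\Lb_S$ be the space of sequences with all their knots in $S$, and $P_S$ the orthogonal projection onto it. The \emph{nodes} of $S$ are the points of $S\cup\{1,n\}$, and its \emph{cells} are the closed intervals between consecutive nodes. With $\Xi=YY^\top-FF^\top-dI_n$, define
\begin{gather*}
 \RSS(S)=\|(I-P_S)Y\|^2,\qquad B(S)=\|(I-P_S)F\|^2,\qquad B_i(S)=\|(I-P_S)F\|_{J_i}^2,\\
 \Phi(S)=B(S)+\beta|S|,\qquad N(S)=\tr\{(I-P_S)\Xi\}.
\end{gather*}
Since $\dim\Lb_S=|S|+2$, the penalized residual sum of squares splits into a deterministic part and centered noise:
\begin{equation}\label{eq:split}
 \RSS(S)+\lambda|S|=d(n-2)+\Phi(S)+N(S).
\end{equation}

\section{Main results}\label{sec:results}

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and
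\[
 \omega=\sqrt{d\log n}+\log n.
\]
Let $\nu(S)$ be the supremum of $\|F^\top v\|$ over all $v\perp\Lb_S$ with $\|v\|\le1$ that have at most $15$ knots and are supported on at most four consecutive cells of $S$. It measures the signal that $S$ misses locally.

\begin{lemma}[Inserting a knot]\label{lem:insert}
There is an event $\Gd$ of probability at least $1-1/n$ on which, for all knot sets $S$ and all $t\in\{2,\dots,n-1\}\setminus S$,
\begin{gather}
 |N(S\cup\{t\})-N(S)|\le C\bigl\{\omega+\nu(S)\sqrt{\log n}\bigr\},\label{eq:insert}\\
 \|P_SZ\|^2\le C(|S|+2)(d+\log n),\qquad
 \bigl|\|Z\|^2-nd\bigr|\le C\sqrt{nd\log n}.\label{eq:crude}
\end{gather}
\end{lemma}

Call $S$ \emph{matched} if, for each $1\le j\le K$, it contains a point $s_j$ with $|s_j-m_j|<\ell_j/4$. Fix one such point for each $j$, and put $s_0=1$ and $s_{K+1}=n$. Let $q_i$ be the number of points of $S$ strictly between $s_i$ and $s_{i+1}$, and set
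\[
 e_i=B_i(S)+\beta q_i\quad(0\le i\le K),\qquad w_j(S)=\alpha_j|s_j-m_j|\quad(1\le j\le K).
\]
For other indices, $B_i$, $q_i$ and $e_i$ are zero. A matched set is \emph{regular} if $|S|=K$. For $0<\epsilon\le1$, let $\Rg_\epsilon$ be the family of regular sets with $\max_jw_j(S)\le\epsilon\sqrt{\En_*}$.

\begin{lemma}[Moving a knot]\label{lem:move}
There are nonnegative random variables $\xi_1,\dots,\xi_K$ with
\begin{equation}\label{eq:xi}
 \Pb\bigl(\xi_j^2>Cz\{1+(d+z)/\En_j\}\bigr)\le e^{-z},\qquad z\ge1,
\end{equation}
such that $|N(S)-N(S')|\le C\xi_jw_j(S)$ whenever $S\in\Rg_1$ and $S'$ is obtained from $S$ by replacing $s_j$ with $m_j$.
\end{lemma}

\begin{lemma}[Local geometry and splicing]\label{lem:geometry}
\textup{(i)} If $S$ is not matched, then $\max_iB_i(S)\ge c\En_*$.

\textup{(ii)} If $S$ is regular, then $w_j(S)^2\le C\{B_{j-1}(S)+B_j(S)\}$ for every $j$.

\textup{(iii)} If $S$ is matched and $0\le a\le b\le K$, there is a knot set $S'$ with
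\begin{align}
 \Phi(S')-\Phi(S)&\le-\frac12\sum_{i=a}^be_i+C(e_{a-2}+e_{a-1}+e_{b+1}+e_{b+2}),\label{eq:splice}\\
 |S\triangle S'|&\le2(b-a+4)+\sum_{i=a-1}^{b+1}q_i,\label{eq:symdiff}
\end{align}
and $\nu(U)^2\le C\max_iB_i(S)$ for every $U\supseteq S'$. If $S$ is regular, $S'$ is obtained by replacing $s_l$ with $m_l$ for $a\le l\le b+1$.
\end{lemma}

\begin{theorem}[Recovery and localization]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:cond}
 \beta\ge C_0\omega,\qquad\En_*\ge C_0\beta,
\end{equation}
and that either $\Omega=\{\sigma_0^2\}$ or $C_0\overline k\lambda^2\le nd\beta$. Then $\widehat k=k_0$ on $\Gd$, and for every $1\le j\le K$ and $z\ge1$,
\begin{equation}\label{eq:local}
 \Pb\left(\Gd\cap\left\{|\widehat\tau_j-\tau_j^0|>
 \frac{C\sigma_0}{\|\Delta_j\|\sqrt{n\delta_j}}\sqrt{z\Bigl(1+\frac d{\En_*}\Bigr)}\right\}\right)\le e^{-z}.
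\end{equation}
In particular, if $k_0\ge2$, then with probability at least $1-1/n-e^{-z}$,
\begin{equation}\label{eq:max}
 \widehat k=k_0\quad\text{and}\quad
 \max_{1\le j\le K}\frac{|\widehat\tau_j-\tau_j^0|}{\delta_j}
 \le C\,\frac{\sqrt{(\En_*+d)(z+\log k_0)}}{\En_*}.
\end{equation}
\end{theorem}

Let $\Theta(k,\delta,\En)$ be the class of signals with exactly $k$ segments, each of length at least $\delta$, and with $\En_*\ge\En$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\sigma_0$ be known, let $\En>0$, and let $n\delta$ be a positive integer.

\textup{(i)} Let $k\ge2$, $k\delta<1/2$ and $r=\sqrt{(\En+d)\log k}/\En$. If $C/(n\delta)\le r\le c$, then every estimator $\widetilde\tau$, even one that knows $k$, satisfies
\[
 \sup_{f^0\in\Theta(k,\delta,\En)}
 \Pb\Bigl(\max_j|\widetilde\tau_j-\tau_j^0|/\delta_j\ge cr\Bigr)\ge\frac15.
\]

\textup{(ii)} If $\delta\le c$ and $\En\le c\{\sqrt{d\log(1/\delta)}+\log(1/\delta)\}$, then every estimator of $k_0$ is wrong with probability at least $1/4$, either at $f^0=0$ or at some $f^0\in\Theta(4,\delta,\En)$.
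\end{theorem}

To state the limit law, let $\one_{>t}\in\R^n$ be the indicator of the indices above $t$, and put $\zeta_j=(I-P_T)\one_{>m_j}$. Let $\kappa_j\in\Lb_T$ be defined by $\ip{\kappa_j}g=\nabla^2g(m_j)$ for $g\in\Lb_T$. Define $K\times K$ matrices by
\[
 H_{jl}=\ip{\zeta_j}{\zeta_l}\ip{D_j}{D_l},\qquad
 Q_{jl}=\ip{\zeta_j}{\zeta_l}\bigl(\ip{D_j}{D_l}+d\ip{\kappa_j}{\kappa_l}\bigr).
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Consider a sequence of models with $n\to\infty$ and $k_0\ge2$ that satisfy the conditions of Theorem~\ref{thm:main}, and suppose that $\beta/\En_*\to0$ and $\max_l\alpha_l\to0$. Assume either that $d=O(\En_*)$, or that $\max_iL_i/\min_iL_i$ and $\max_l\|\Delta_l\|/\min_l\|\Delta_l\|$ stay bounded. Then $H$ is invertible for large $n$, and for any sequence of indices $j=j_n$,
\[
 \frac{n(\widehat\tau_j-\tau_j^0)}{\sqrt{\Sigma_{jj}}}\longrightarrow\mathcal N(0,1)
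 \quad\text{in distribution},\qquad\Sigma=H^{-1}QH^{-1}.
\]
\end{theorem}

\begin{remark}
In the regime of \citet{DDM}, $\En_*\asymp n$, their penalty meets our conditions for large $n$, and the error is $O_\Pb(n^{-1/2})$. Remark~\ref{rem:compact} carries this rate over to their compactly constrained estimator. The choice $\beta=C_0\omega$ covers much more. With fixed segment lengths, jump sizes and $\overline k$, the dimension may grow to a small multiple of $n^2/\log n$, and the error is $O_\Pb(n^{-1/2}+\sqrt d/n)$. With $d$ fixed, $k_0$ may be as large as $n-1$ if the variance is known, and of order $n/\log n$ if it is estimated.
\end{remark}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower}(i) show that $r$ is the minimax rate over $\Theta(k,\delta,\En)$ when $k\delta<1/2$, $\En\ge C\omega$ and $r\ge C/(n\delta)$. The last condition says only that the error exceeds the grid spacing. One estimator attains this rate without knowing $k$, $\delta$ or $\En$. By Theorem~\ref{thm:lower}(ii), the requirement $\En\gtrsim\omega$ is necessary, up to a factor depending on $a$, when $\delta\le n^{-a}$ with $a>0$. We make no claim about the best constants, or about the necessity of $\log n$ when all segments are known to be long.
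\end{remark}

\begin{remark}
The condition $\alpha_l^2=\delta_l\|\Delta_l\|^2/(n\sigma_0^2)\to0$ makes the grid fine relative to the statistical error. For one changepoint at a fixed $\tau$, one has $\|\zeta_1\|^2\sim n\tau(1-\tau)/4$ and $\|\kappa_1\|^{-2}\sim n^3\tau^3(1-\tau)^3/3$, so the asymptotic variance of $\widehat\tau_1$ is
\[
 \frac{4\sigma_0^2}{n\tau(1-\tau)\|\Delta_1\|^2}
 \left(1+\frac{3d\sigma_0^2}{n\tau^3(1-\tau)^3\|\Delta_1\|^2}\right).
\]
The first factor is the classical variance. Intervals based on it alone are too short when $d$ is comparable to $\En_1$ or larger.
\end{remark}

\paragraph{Proof strategy.}
Inserting a knot adds one direction to $\Lb_S$. That direction depends on all of $S$, but it is a combination, with bounded total weight, of vectors from a fixed family of polynomial size. This gives Lemma~\ref{lem:insert} simultaneously for all $2^{n-2}$ knot sets. Moving a knot changes $P_S$ by a matrix of rank two whose factors decay geometrically away from that knot, which gives Lemma~\ref{lem:move} with no logarithm.

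For Theorem~\ref{thm:main}, we compare the fitted knot set with one that agrees with $T$ inside a window and is unchanged away from it. By \eqref{eq:splice}, the excess cost inside the window is at most a constant times the excess cost next to it, plus noise. Iterating over growing windows bounds the cost in each segment by a geometrically weighted sum of noise terms. With Lemma~\ref{lem:insert} this bound is below $\beta$, which leaves no room for a surplus knot. A second pass, with Lemma~\ref{lem:move}, gives \eqref{eq:local}. Theorem~\ref{thm:clt} follows by linearizing the condition that no knot gains from moving one grid step.

\section*{Organization of the appendices}

Appendices~\ref{app:notation} and~\ref{app:tools} collect elementary facts. Appendices~\ref{app:insert}--\ref{app:geometry} prove the three lemmas, and Appendices~\ref{app:main}--\ref{app:clt} prove the three theorems.

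\appendix
\setcounter{theorem}{0}\setcounter{equation}{0}\setcounter{remark}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theremark}{S.\arabic{remark}}

\section{Notation and spline facts}\label{app:notation}

We take $\sigma_0=1$ and identify a sequence, or a matrix with $n$ rows, with its linear interpolant on $[1,n]$. By convexity, for integers $a<b$,
\begin{equation}\label{eq:sumint}
 \int_a^b\|G(t)\|^2\,dt\le\|G\|_{[a,b]}^2.
\end{equation}
Let $g:\R\to\R^d$ be affine, and let $I\subseteq I'$ be real intervals whose lengths satisfy $|I'|\le3|I|$. Rescaling and equivalence of norms, applied to each coordinate, give
\begin{equation}\label{eq:affine}
 |I'|\sup_{I'}\|g\|^2\le C\int_I\|g(t)\|^2\,dt.
\end{equation}

Write $\varphi_t=(\,\cdot-t)_+$. The matrix $F-\sum_l\varphi_{m_l}D_l^\top$ has affine columns. With $\ell_0=\ell_{K+1}=0$, define the enlarged segments
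\[
 \tJ_i=[m_i-\ell_i/4,\ m_{i+1}+\ell_{i+1}/4],\qquad0\le i\le K.
\]
The interval $\tJ_i$ has length at most $3L_i/2$, contains at most $5L_i/2$ integers, and meets $\tJ_{i'}$ only if $|i-i'|\le1$. For a matched set, $[s_i,s_{i+1}]$ lies in $\tJ_i$ and contains the middle half of $J_i$.

For any knot set $S$, let $\Lambda_a\in\Lb_S$ be the hat function equal to $1$ at the $a$th node and $0$ at the other nodes, counting from $a=0$. If the adjacent cells have lengths $L^-$ and $L^+$, a missing cell having length zero, then \eqref{eq:sumint} and $\Lambda_a^2\le\Lambda_a$ give
\begin{equation}\label{eq:hat}
 (L^-+L^+)/3\le\|\Lambda_a\|^2\le\max(L^-,L^+).
\end{equation}
Two hats sharing a cell of length $L$ have inner product $(L^2-1)/(6L)\le L/6$. Hence, for all real $c_a$,
\[
 \Bigl|2\sum_ac_ac_{a+1}\ip{\Lambda_a}{\Lambda_{a+1}}\Bigr|\le\frac12\sum_ac_a^2\|\Lambda_a\|^2.
\]
The Gram matrix $\Gamma$ of the normalized hats $h_a=\Lambda_a/\|\Lambda_a\|$ is therefore tridiagonal, with $\|\Gamma-I\|_{\rm op}\le1/2$. The Neumann series gives the first formula below, and the second defines the dual basis:
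\begin{equation}\label{eq:decay}
 |(\Gamma^{-1})_{ab}|\le2^{1-|a-b|},\qquad
 \widetilde h_a=\sum_b(\Gamma^{-1})_{ab}h_b,\qquad
 P_Sx=\sum_a\ip x{h_a}\widetilde h_a.
\end{equation}

\section{Concentration tools}\label{app:tools}

By Lemma~1 of \citet{LM}, for every $z>0$,
\begin{equation}\label{eq:chi}
 \Pb(\chi_p^2\ge p+2\sqrt{pz}+2z)\le e^{-z},\qquad
 \Pb(\chi_p^2\le p-2\sqrt{pz})\le e^{-z}.
\end{equation}
Put $W=ZZ^\top-dI_n$, so that $\Xi=W+FZ^\top+ZF^\top$. For deterministic $x,y\in\R^n$ of norm at most one and $D\in\R^d$,
\begin{equation}\label{eq:tails}
 \Pb\bigl(|x^\top Wy|>2\sqrt{dz}+2z\bigr)\le4e^{-z},\qquad
 \Pb\bigl(|x^\top ZD|>\|D\|\sqrt{2z}\bigr)\le2e^{-z}.
\end{equation}
The first bound follows from \eqref{eq:chi} and $4x^\top Wy=(x+y)^\top W(x+y)-(x-y)^\top W(x-y)$. The second is the Gaussian tail bound.

\section{Proof of Lemma~\ref{lem:insert}: Inserting a knot}\label{app:insert}

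\paragraph{Step 1. Expanding the new direction.}
Let $U=S\cup\{t\}$, and let $u$ be a unit vector in $\Lb_U$ orthogonal to $\Lb_S$. Then $N(S)-N(U)=u^\top\Xi u$. Let $h_b$ be the normalized hats of $U$. All but three of them lie in $\Lb_S$, so $\ip u{h_b}\ne0$ for at most three $b$. By \eqref{eq:decay},
\[
 u=\sum_bc_bh_b,\qquad\sum_b|c_b|\le18.
\]

\paragraph{Step 2. Making each term orthogonal to $\Lb_S$.}
Let $\Lambda_a$ be the hat of $S$ at the node $p_a$. Take the longer cell of $S$ adjacent to $p_a$, the left one in case of a tie, and call its length $L$. Let $\psi_a$ be the sequence that is affine on this cell, vanishes elsewhere, and satisfies $\ip{\psi_a}g=g(p_a)$ for all $g$ affine on the cell. For such $g$, the integral of $g^2$ over the cell is at least $Lg(p_a)^2/4$. So \eqref{eq:sumint} gives $\|\psi_a\|^2\le4/L$, and \eqref{eq:hat} gives $\|\psi_a\|\|\Lambda_a\|\le2$. Define
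\[
 v_b=\frac17\Bigl(h_b-\sum_a\ip{\Lambda_a}{h_b}\psi_a\Bigr).
\]
Every $g\in\Lb_S$ equals $\sum_a\ip{\psi_a}g\Lambda_a$, so $v_b\perp\Lb_S$. Since $\ip{\Lambda_a}u=0$ for all $a$, we also have $u=7\sum_bc_bv_b$.

The support of $h_b$ lies in at most two adjacent cells of $S$, so at most three terms in the definition of $v_b$ involve a $\psi_a$. It follows that $\|v_b\|\le1$, that $v_b$ is supported on at most four consecutive cells, and that it has at most $3+3\cdot4=15$ knots. Thus $\|F^\top v_b\|\le\nu(S)$.

\paragraph{Step 3. Union bounds.}
A hat is determined by three integers, and $\Lambda_a$ determines $\psi_a$. As $S$, $t$ and $b$ vary, $v_b$ therefore ranges over a deterministic family of at most $n^{13}$ vectors. By \eqref{eq:tails} with $z=C\log n$, with probability at least $1-1/(2n)$ all pairs $v,v'$ in this family satisfy
\[
 |v^\top\Xi v'|\le C\bigl\{\omega+(\|F^\top v\|+\|F^\top v'\|)\sqrt{\log n}\bigr\}.
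\]
Expanding $u^\top\Xi u$ proves \eqref{eq:insert}. Next, $\|P_SZ\|^2\sim\chi^2_{d(|S|+2)}$, and there are at most $n^p$ sets of size $p$. Apply \eqref{eq:chi} to each $S$ with $z=(|S|+4)\log n$, and to $\|Z\|^2$ with $z=4\log n$. This proves \eqref{eq:crude} outside an event of probability at most $1/(2n)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:move}: Moving a knot}\label{app:move}

Fix $j$, and put $\pi_i=(3/2)^{|i-j|}$. The norms introduced here depend on $j$.

\paragraph{Step 1. A weighted norm.}
An \emph{atom of type $i$} is a vector $(|I|L_i)^{-1/4}\one_I$, where $I\subseteq\tJ_i$ is a nonempty interval of $|I|$ integers. Let $\|x\|_\star$ be the infimum of $\sum_r|c_r|\pi_{i_r}$ over all representations $x=\sum_rc_r\mathsf a_r$ in which $\mathsf a_r$ is an atom of type $i_r$. An atom has Euclidean norm at most $2$ and meets at most three enlarged segments, so
\begin{equation}\label{eq:N1}
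 \sum_i\pi_i\|x\|_{\tJ_i}\le C\|x\|_\star.
\end{equation}
A monotone sequence on an interval is a combination of indicators of subintervals, with total absolute weight at most three times its supremum norm. Therefore
\begin{equation}\label{eq:N2}
 \|x\|_\star\le C\pi_i\sqrt{L_i}\,\|x\|_\infty
 \quad\text{if $x$ is supported in $\tJ_i$ and has at most six affine pieces there.}
\end{equation}
We also define
\[
 \mu(x)=\En_j^{-1/2}\sum_{l=1}^K\pi_l\|D_l\|\,|\ip{\varphi_{m_l}}x|,\qquad[x]=\|x\|_\star+\mu(x).
\]

\paragraph{Step 2. The noise in this norm.}
Let
\[
 X=\max\frac{|\mathsf a^\top ZD_l|}{\pi_i\pi_l\|D_l\|},\qquad
 X'=\max\frac{|\mathsf a^\top W\mathsf a'|}{\pi_i\pi_{i'}},\qquad
 \xi_j=X+\frac{X'}{\sqrt{\En_j}},
\]
where the maxima run over all $i,i',l$ and all atoms $\mathsf a,\mathsf a'$ of types $i,i'$. If $x$ is orthogonal to affine sequences, then $F^\top x=\sum_l\ip{\varphi_{m_l}}xD_l$. For any two such vectors $x,y$ we obtain
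\begin{equation}\label{eq:bilinear}
 |x^\top\Xi y|\le X'\|x\|_\star\|y\|_\star+X\sqrt{\En_j}\{\mu(x)\|y\|_\star+\mu(y)\|x\|_\star\}
 \le\xi_j\sqrt{\En_j}\,[x][y].
\end{equation}

To bound $X$ and $X'$, cover the integers of $\tJ_i$ by a block whose size is a power of two not exceeding $5L_i$. Bisect it repeatedly, and keep the blocks contained in $\tJ_i$. Level $p$ has at most $2^p$ blocks, each of size at most $5L_i2^{-p}$. Every interval of integers in $\tJ_i$ is a disjoint union of blocks, at most two from each level. An atom is thus a combination of block indicators of unit norm, with at most two terms from level $p$, each with coefficient at most $C2^{-p/4}$.

Apply the first bound of \eqref{eq:tails} to each pair of blocks, of types $i,i'$ and levels $p,p'$, with $z$ replaced by $z+p+p'+|i-j|+|i'-j|$. The failure probabilities sum to at most $Ce^{-z}$. If none of these bounds fails, summing over $p$ and $p'$ gives, for $z\ge1$,
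\[
 |\mathsf a^\top W\mathsf a'|\le C(1+|i-j|)(1+|i'-j|)(\sqrt{dz}+z),
\]
and so $X'\le C(\sqrt{dz}+z)$. The second bound of \eqref{eq:tails}, used with $z+p+|i-j|+|l-j|$, likewise gives $X\le C\sqrt z$ outside an event of probability $Ce^{-z}$. Increasing $z$ by a constant proves \eqref{eq:xi}.

\paragraph{Step 3. Deterministic bounds.}
Let $S\in\Rg_\epsilon$. Its $i$th cell has length between $L_i/2$ and $3L_i/2$. By \eqref{eq:hat}, and \eqref{eq:N2} applied to each half of a hat, $\|h_a\|_\star\le C\pi_a$. Since $3/2<2$, \eqref{eq:decay} gives $\|\widetilde h_a\|_\star\le C\pi_a$. The hat $h_a$ is supported in $\tJ_{a-1}\cup\tJ_a$, so \eqref{eq:decay} and \eqref{eq:N1} yield
\begin{equation}\label{eq:proj}
 \|P_Sx\|_\star\le C\|x\|_\star.
\end{equation}
Let $\kappa_S\in\Lb_S$ represent the functional $g\mapsto\nabla^2g(s_j)$ on $\Lb_S$, so that $\kappa_T=\kappa_j$. For $|a-j|\le1$ we have $|\nabla^2\Lambda_a(s_j)|\le4/\ell_j$ and $\|\Lambda_a\|^2\ge\ell_j/6$. Hence
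\begin{equation}\label{eq:kappa}
 \kappa_S=\sum_{|a-j|\le1}\nabla^2h_a(s_j)\,\widetilde h_a,\qquad\|\kappa_S\|_\star\le C\ell_j^{-3/2}.
\end{equation}

Let $\chi_i^S\in\Lb_S$ be the ramp that is $0$ up to $s_i$ and $1$ from $s_{i+1}$ on. For each $l$ choose $i(l)\in\{l-1,l\}$ with $L_{i(l)}=\ell_l$. For an integer $t$ with $|t-m_l|<\ell_l/4$, set
\[
 r_{l,t}=\varphi_t-\varphi_{s_l}-(s_l-t)\chi^S_{i(l)}.
\]
This vector differs from $\varphi_t$ by an element of $\Lb_S$, is supported in $\tJ_{i(l)}$, and is bounded by $|s_l-t|$. By \eqref{eq:N2} and \eqref{eq:proj},
\begin{equation}\label{eq:hinge}
 \|(I-P_S)\varphi_t\|_\star\le C\sqrt{\ell_j}\,|s_j-t|\qquad\text{if }|t-m_j|<\ell_j/4.
\end{equation}
Write $r_l=r_{l,m_l}$. Then $\|D_l\|\|r_l\|\le Cw_l(S)\le C\epsilon\sqrt{\En_j}$, so \eqref{eq:N1} gives, for every $x$,
\[
 \sum_l\pi_l\|D_l\|\,|\ip{r_l}x|\le C\epsilon\sqrt{\En_j}\,\|x\|_\star.
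\]
If $x\perp\Lb_S$, then $\ip{\varphi_{m_l}}x=\ip{r_l}x$. Also $\ip{\varphi_{m_l}}{\kappa_T}=\ip{\varphi_{s_l}}{\kappa_S}=\one\{l=j\}$, so
\[
 \ip{\varphi_{m_l}}{\kappa_S-\kappa_T}=\ip{r_l}{\kappa_S}+(s_l-m_l)\nabla^2\chi^S_{i(l)}(s_j).
\]
The last term vanishes unless $i(l)\in\{j-1,j\}$. In that case $|l-j|\le1$ and $\ell_l\ge\ell_j$, and the term multiplied by $\|D_l\|$ is at most $2w_l(S)\ell_l^{-3/2}\le2\epsilon\sqrt{\En_j}\,\ell_j^{-3/2}$ in absolute value. We have shown that
\begin{equation}\label{eq:mu}
 \mu(x)\le C\epsilon\|x\|_\star\ \ (x\perp\Lb_S),\qquad
 \mu(\kappa_S-\kappa_T)\le C\epsilon\ell_j^{-3/2},\qquad
 \mu(\kappa_T)=\ell_j^{-3/2}.
\end{equation}
In particular, $[\kappa_S]\le C\ell_j^{-3/2}$.

\paragraph{Step 4. A rank-two identity.}
Let $S,S'\in\Rg_1$ differ only in their $j$th points $s$ and $s'$. Put $x=(I-P_S)\varphi_{s'}$ and $x'=(I-P_{S'})\varphi_s$. For $g\in\Lb_S$, the sequence $g-\ip{\kappa_S}g\varphi_s$ has no knot at $s$, so it lies in $\Lb_{S'}$. Thus $(I-P_{S'})P_S=x'\kappa_S^\top$, and in the same way $(I-P_S)P_{S'}=x\kappa_{S'}^\top$. It follows that
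\begin{equation}\label{eq:ranktwo}
 P_S-P_{S'}=P_S(I-P_{S'})-(I-P_S)P_{S'}=\kappa_Sx'^\top-x\kappa_{S'}^\top.
\end{equation}
All four vectors are orthogonal to affine sequences. By \eqref{eq:hinge} and \eqref{eq:mu}, $[x]+[x']\le C\sqrt{\ell_j}\,|s-s'|$. Now \eqref{eq:bilinear} gives
\[
 |N(S')-N(S)|=|x'^\top\Xi\kappa_S-x^\top\Xi\kappa_{S'}|\le C\xi_j\sqrt{\En_j}\,|s-s'|/\ell_j=C\xi_j\alpha_j|s-s'|.
\]
Taking $s'=m_j$ proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:geometry}: Local geometry and splicing}\label{app:geometry}

Write $G=P_SF$ and $B_i=B_i(S)$.

\subsection{The two approximation bounds}

If $S$ is not matched, then $G$ is affine on $[m_j-h,m_j+h]$ for some $j$, where $h=\ell_j/4$. On this interval $F(t)$ is an affine function plus $|t-m_j|D_j/2$. The best affine approximation to $|t|$ in $L^2[-h,h]$ is the constant $h/2$, with squared error $h^3/6$. So \eqref{eq:sumint} gives $B_{j-1}+B_j\ge h^3\|D_j\|^2/24=\En_j/1536$, which proves (i).

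Now let $S$ be matched, and suppose $q_i=0$. Let $g_i$ and $f_i$ be the affine functions that agree with $G$ on $[s_i,s_{i+1}]$ and with $F$ on $J_i$. On the middle half of $J_i$ we have $G-F=g_i-f_i$. By \eqref{eq:sumint} and \eqref{eq:affine},
\begin{equation}\label{eq:gap}
 \varrho_i:=\sup_{\tJ_i}\|g_i-f_i\|\quad\text{satisfies}\quad L_i\varrho_i^2\le C\|G-F\|_{J_i}^2.
\end{equation}
If $S$ is regular, then $g_{j-1}(s_j)=g_j(s_j)$, whereas $f_j(s_j)-f_{j-1}(s_j)=(s_j-m_j)D_j$. Hence
\begin{equation}\label{eq:shift}
 \|D_j\|\,|s_j-m_j|\le\varrho_{j-1}+\varrho_j.
\end{equation}
Squaring and multiplying by $\ell_j$ proves (ii). Note that \eqref{eq:gap} and \eqref{eq:shift} hold for any $G$ with columns in $\Lb_S$.

\subsection{The splice}

Put $s_{-1}=1$ and $s_{K+2}=n$. We define a matrix $G'$, starting with $G'=F$ on $[m_a,m_{b+1}]$. If $a\ge1$, let $i=a-1$, set $G'=G$ on $[1,s_i]$, and fill the transition zone $(s_i,m_{i+1})$ as follows.
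\begin{itemize}
\item If $q_i\ge1$, set $G'=F$ on the zone, and call $s_i+1$ and $m_i$ cut points.
\item If $q_i=0$, interpolate linearly between $G(s_i)$ and $F(m_{i+1})$. Comparison at these two endpoints shows that $G'$ is within $\varrho_i$ of both $g_i$ and $f_i$ on the zone. There $F=f_i$ from $m_i$ on, and $G=g_i$ before $m_i$. So $\|G'(t)-F(t)\|\le\|G(t)-F(t)\|+\varrho_i$ throughout the zone.
\end{itemize}
The zone lies in $J_{i-1}\cup J_i$ and contains at most $2L_i$ integers. In both cases, by \eqref{eq:gap}, it contributes at most $C(B_{a-2}+B_{a-1})$ to $\|G'-F\|^2$. If $b<K$, make the mirror-image construction on the right, with $G'=G$ on $[s_{b+2},n]$ and transition zone $(m_{b+1},s_{b+2})$.

Form $S'$ by deleting from $S$ all points in $(s_{a-1},s_{b+2})$ and inserting $m_a,\dots,m_{b+1}$ and the cut points, omitting $1$ and $n$. The columns of $G'$ lie in $\Lb_{S'}$. The bound \eqref{eq:symdiff} and the description of $S'$ for regular $S$ are immediate. Each integer belongs to at most two segments, so
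\[
 B(S')\le\|G'-F\|^2\le B(S)-\frac12\sum_{i=a}^bB_i+C(B_{a-2}+B_{a-1}+B_{b+1}+B_{b+2}).
\]
Cut points occur only on a side where $q_{a-1}$ or $q_{b+1}$ is positive, so
\[
 |S'|\le|S|-\sum_{i=a}^bq_i+2(q_{a-1}+q_{b+1}).
\]
These two inequalities give \eqref{eq:splice}.

Finally, let $U\supseteq S'$. Since $S'$ is matched, any four consecutive cells of $U$ are covered by six true segments. For $v$ as in the definition of $\nu(U)$, we have $F^\top v=(F-G')^\top v$. Hence $\|F^\top v\|^2\le6\max_i\|G'-F\|_{J_i}^2\le C\max_iB_i$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}: Recovery and localization}\label{app:main}

The following elementary form of hole filling is used twice.

\begin{lemma}\label{lem:hole}
Let $(A_r)_{r\ge0}$ be bounded and nonnegative, and let $C_1>0$ and $c_r\ge0$. If
\[
 \tfrac12A_r\le C_1(A_{r+1}-A_r)+\tfrac14A_{r+1}+c_r\qquad(r\ge0),
\]
then $A_0\le2\sum_r\theta^rc_r$, where $\theta=(4C_1+1)/(4C_1+2)$.
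\end{lemma}

\begin{proof}
Rearranging gives $A_r\le\theta A_{r+1}+2c_r$. Iterate, and use $\theta^rA_r\to0$.
\end{proof}

Work on $\Gd$. In Steps 1--3, $\hS$ is any minimizer of $\RSS(S)+(d+\beta')|S|$ over all knot sets, where $\beta'\in[\beta/2,2\beta]$ may depend on the data. Within these steps we write $\beta$ for $\beta'$ and $\lambda$ for $d+\beta'$, so \eqref{eq:cond} holds with $C_0/2$. No constant $C$ below depends on $C_0$. By \eqref{eq:split}, $\hS$ minimizes $\Phi+N$. Put $\eta=\sqrt{\lambda\log n}$, and note that
\[
 \omega\le2\eta\le C\beta/\sqrt{C_0}.
\]

\paragraph{Step 1. No changepoint is missed.}
Let $S\supseteq\hS$, and let $v$ be as in the definition of $\nu(S)$. Then $v\perp\Lb_{\hS}$, and adding the knots of $v$ to $\hS$ lowers $\RSS$ by at least $\|Y^\top v\|^2$. Minimality gives $\|Y^\top v\|^2\le15\lambda$. Applying \eqref{eq:crude} to the knot set of $v$ gives $\|Z^\top v\|^2\le C\lambda$. Thus $\nu(S)\le C\sqrt\lambda$, and by \eqref{eq:insert},
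\begin{equation}\label{eq:up}
 |N(U)-N(\hS)|\le C\eta\,|U\setminus\hS|\qquad\text{for all }U\supseteq\hS.
\end{equation}
For $C_0$ large, minimality now implies $B(\hS)-B(U)\le2\beta|U\setminus\hS|$.

Replace $P_{\hS}F$ by $F$ on $J_i$. This lowers the squared distance to $F$ by $B_i(\hS)$, and creates new knots only among $m_i-1$, $m_i$, $m_{i+1}$ and $m_{i+1}+1$. Therefore
\begin{equation}\label{eq:apriori}
 B_i(\hS)\le8\beta\qquad(0\le i\le K).
\end{equation}
By Lemma~\ref{lem:geometry}(i) and \eqref{eq:cond}, $\hS$ is matched.

\paragraph{Step 2. There is no surplus knot.}
Define $e_i$ and $q_i$ from $\hS$. Fix $0\le i_0\le K$, and let $A_r=\sum_{|i-i_0|\le2r}e_i$. Apply Lemma~\ref{lem:geometry}(iii) with $a=\max(0,i_0-2r)$ and $b=\min(K,i_0+2r)$. Minimality of $\hS$ and \eqref{eq:splice} give
\begin{equation}\label{eq:window}
 \tfrac12A_r\le C(A_{r+1}-A_r)+N(S')-N(\hS).
\end{equation}
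By \eqref{eq:apriori}, every $U\supseteq S'$ has $\nu(U)\le C\sqrt\beta$. Each insertion on the way from $S'$ to $S'\cup\hS$ thus changes $N$ by at most $C\eta$. Together with \eqref{eq:up} and \eqref{eq:symdiff}, this yields
\[
 |N(S')-N(\hS)|\le C\eta\,|\hS\triangle S'|\le C\eta(r+1)+C(\eta/\beta)A_{r+1}.
\]
For $C_0$ large the last coefficient is at most $1/4$, and Lemma~\ref{lem:hole} gives
\[
 \beta q_{i_0}\le e_{i_0}\le C\eta\sum_r\theta^r(r+1)\le C\eta<\beta.
\]
So every $q_i$ vanishes and $\hS$ is regular. Moreover, \eqref{eq:apriori} and Lemma~\ref{lem:geometry}(ii) give
\begin{equation}\label{eq:wcrude}
 \max_lw_l(\hS)^2\le C\beta\le\En_*.
\end{equation}

\paragraph{Step 3. The local rate.}
Write $w_l=w_l(\hS)$, and return to \eqref{eq:window}. Now $S'$ is reached from $\hS$ by moving the knots with $a\le l\le b+1$ to their true positions one at a time. By \eqref{eq:wcrude}, all intermediate sets lie in $\Rg_1$. Lemma~\ref{lem:geometry}(ii) gives $\sum_{l=a}^{b+1}w_l^2\le CA_{r+1}$, where sums over $l$ are restricted to $1\le l\le K$. By Lemma~\ref{lem:move} and Young's inequality,
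\[
 |N(S')-N(\hS)|\le C\sum_{l=a}^{b+1}\xi_lw_l\le\tfrac14A_{r+1}+C\sum_{|l-i_0|\le2r+1}\xi_l^2.
\]
Lemma~\ref{lem:hole} gives $e_{i_0}\le C\sum_l\theta^{|l-i_0|/2}\xi_l^2$. Using Lemma~\ref{lem:geometry}(ii) once more,
\[
 w_j^2\le C\sum_l\theta^{|l-j|/2}\xi_l^2.
\]
Apply \eqref{eq:xi} to $\xi_l$ with $z+1+|l-j|$ in place of $z$. The failure probabilities sum to less than $e^{-z}$, and otherwise $w_j^2\le Cz\{1+(d+z)/\En_*\}$. If $z\le\En_*$, this is at most $Cz(1+d/\En_*)$. If $z>\En_*$, then $w_j^2\le z$ by \eqref{eq:wcrude}. Hence
\begin{equation}\label{eq:wtail}
 \Pb\bigl(\Gd\cap\{w_j^2>Cz(1+d/\En_*)\}\bigr)\le e^{-z}.
\end{equation}

\paragraph{Step 4. The variance and the bound $\overline k$.}
We return to the original $\beta$ and $\lambda$. Let $\hS$ now be the knot set selected by \eqref{eq:est}. It minimizes $\RSS(S)+\widehat\sigma^2\lambda|S|$ subject to $|S|<\overline k$. We claim that
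\begin{equation}\label{eq:sigma}
 |\widehat\sigma^2-1|\le\beta/(2\lambda).
\end{equation}
This is trivial if $\Omega=\{1\}$. Otherwise, \eqref{eq:crude} and comparison with $T$ give
\[
 \|Z\|^2-C\overline k\lambda\le\RSS(\hS\cup T)\le\RSS(\hS)\le\|Z\|^2+\widehat\sigma^2\overline k\lambda.
\]
The estimate $\widehat\sigma^2$ is the point of $\Omega$ nearest to $\RSS(\hS)/(nd)$, and $1\in\Omega$. Therefore
\[
 |\widehat\sigma^2-1|\le C\sqrt{\frac{\log n}{nd}}+(C+\widehat\sigma^2)\frac{\overline k\lambda}{nd}
 \le(C+\widehat\sigma^2)\frac\beta{C_0\lambda},
\]
where we used $C_0\overline k\lambda^2\le nd\beta$ and $C_0\log n\le\beta$. For $C_0$ large this gives first $\widehat\sigma^2\le2$ and then \eqref{eq:sigma}.

So $\beta'=\widehat\sigma^2\lambda-d$ lies in $[\beta/2,2\beta]$. By Step 2, every unconstrained minimizer for this $\beta'$ has $K<\overline k$ knots. Hence $\hS$ is itself an unconstrained minimizer, and Steps 1--3 apply to it. This proves $\widehat k=k_0$. Since $w_j=\|\Delta_j\|\sqrt{n\delta_j}\,|\widehat\tau_j-\tau_j^0|/\sigma_0$, \eqref{eq:wtail} is \eqref{eq:local}. A union bound over $j$ gives \eqref{eq:max}.\hfill$\square$

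\begin{remark}[Compact parameter spaces]\label{rem:compact}
Consider the setting of \citet{DDM}, where the signal, $d$ and $\overline k$ are fixed, and the velocities and initial position are confined to compact sets containing the true values. Their Theorem~4, quoted in the introduction, shows that with probability tending to one their fit $G$ has a regular knot set. In that case $\|Y-G\|\le\|Y-F\|$, so $\|G-F\|^2\le2\ip Z{G-F}$. The function $G-F$ has at most $2K+1$ affine pieces, and its values at their endpoints are bounded by $\max_i\varrho_i$. By \eqref{eq:gap}, $\max_i\varrho_i=O(n^{-1/2})\|G-F\|$. The partial sums of the rows of $Z$ are uniformly $O_\Pb(\sqrt n)$, so summation by parts gives $\ip Z{G-F}=O_\Pb(1)\|G-F\|$. Thus $\|G-F\|=O_\Pb(1)$, and \eqref{eq:shift} gives a location error $O_\Pb(n^{-1/2})$ for their estimator as well.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}: Lower bounds}\label{app:lower}

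Put $\ell=n\delta$. We use the standard Fano and second-moment methods.

\subsection{Localization}

\paragraph{Step 1. The hypotheses.}
Let $K=k-1$ and $m_j=1+2j\ell$ for $0\le j\le K$, so that $n-m_K\ge2\ell$. Let $p$ be an integer with $1\le p\le\ell$. If $K\ge2$, put $M=\lfloor K/2\rfloor$. For $1\le b\le M$, let $h_b$ be the normalized hat with feet $m_{2b-2},m_{2b}$ and apex $m_{2b-1}$, and let $h_b'$ be the one with the same feet and apex $m_{2b-1}+p$. If $K=1$, put $M=1$, and let $h_1$ and $h_1'$ be the normalizations of $(m_1-\cdot\,)_+$ and $(m_1+p-\cdot\,)_+$. In all cases $\|h_b-h_b'\|\le Cp/\ell$, vectors with different indices $b$ are orthogonal, and $\log k\le2\log(2M)$.

Under hypothesis $0$, let $F=\sum_bh_b\vartheta_b^\top$ with $\vartheta_b\in\R^d$. Under hypothesis $b\ge1$, replace $h_b$ by $h_b'$. If $K\ge3$ is odd, add to every hypothesis the same deterministic hinge at $m_K$, with energy at least $\En$. All segments have length at least $\ell$, and $\ell_j\le3\ell$. Apart from the added hinge, each $D_j$ has the form $\pm(a\vartheta_b+a'\vartheta_{b+1})$, where $a'\ge0$ and, by \eqref{eq:hat}, $a\ge(3\ell)^{-3/2}$. Write $\Pb_b$ for the law of $Y$ under hypothesis $b$.

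\paragraph{Step 2. The divergences.}
If $d\le\En$, take all $\vartheta_b$ equal to one vector of squared norm $54\En$. All signals then lie in $\Theta(k,\delta,\En)$, and $\mathrm{KL}(\Pb_b\|\Pb_0)=27\En\|h_b-h_b'\|^2$.

If $d>\En$, draw the $\vartheta_b$ independently from $\mathcal N_d(0,vI_d)$, where $v=54\En/d$. Each random energy is then at least $2\En/d$ times a $\chi_d^2$ variable. By \eqref{eq:chi}, the signal falls outside the class with probability at most $ke^{-d/16}$. This is at most $1/20$, because $r\le c$ implies $d>\En\ge c^{-2}\log k$. Under $\Pb_0$ the columns of $Y$ are independent and Gaussian, with covariance $I+v\sum_bh_bh_b^\top$. Under $\Pb_b$ the mean and the determinant are the same, and so
\[
 \mathrm{KL}(\Pb_b\|\Pb_0)=\frac{dv^2}{2(1+v)}\bigl(1-\ip{h_b}{h_b'}^2\bigr)\le C\frac{\En^2}d\|h_b-h_b'\|^2.
\]
In both cases $\mathrm{KL}(\Pb_b\|\Pb_0)\le C\{p/(r\ell)\}^2\log k$. Choose $p=\lfloor c_1r\ell\rfloor$, with $c_1$ so small that this is below $\frac12\log(2M)$. The assumed range of $r$ ensures that $1\le p\le\ell$.

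\paragraph{Step 3. Testing.}
Let $E_b$ be the event that every $n\widetilde\tau_j$ is at distance less than $p/2$ from the $j$th knot of hypothesis $b$. These events are disjoint. Suppose that $\Pb_b(E_b)\ge3/4$ for all $0\le b\le M$. Then $M^{-1}\sum_{b\ge1}\Pb_0(E_b)\le1/(4M)$, and data processing and convexity of the divergence give
\[
 \frac1M\sum_{b=1}^M\mathrm{KL}(\Pb_b\|\Pb_0)\ge\frac34\log(4M)-\log2\ge\frac12\log(2M),
\]
a contradiction. So under some hypothesis, with probability at least $1/4-1/20$, the signal is in the class and some relative error is at least $p/(6\ell)\ge c_1r/12$. This proves (i).

\subsection{The number of segments}

Let $M=\lfloor(n-1)/(4\ell)\rfloor$, which is at least $\delta^{-1/2}$ for small $\delta$. Let $h_b$ be the normalized hat with apex $1+(4b-2)\ell$ and half-width $\ell$. Draw $b$ uniformly from $\{1,\dots,M\}$ and $\vartheta$ uniformly from $\{\pm\sqrt{\En/d}\}^d$, and put $F=h_b\vartheta^\top$. By \eqref{eq:hat}, this signal lies in $\Theta(4,\delta,\En)$. If $F'$ is an independent copy of $F$, the chi-square divergence of the mixture from the law under $F=0$ is
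\[
 \mathbb Ee^{\ip F{F'}}-1=\frac{\cosh(\En/d)^d-1}M\le\frac{\exp\{\min(\En,\En^2/d)\}}M\le1.
\]
The total variation distance is therefore at most $1/2$, and the two error probabilities of any test sum to at least $1/2$. This proves (ii).\hfill$\square$

\section{Proof of Theorem~\ref{thm:clt}: Asymptotic normality}\label{app:clt}

Let $\epsilon=C\sqrt{\beta/\En_*}\to0$. By \eqref{eq:wcrude} and $\max_l\alpha_l\to0$, the constant can be chosen so that, on $\Gd$ and for large $n$, the family $\Rg_\epsilon$ contains $\hS$ and every set obtained from it by moving one knot by one step. A set $U=\{u_1<\dots<u_K\}\in\Rg_\epsilon$ satisfies $|u_l-m_l|\le\epsilon\ell_l$. In Steps 1--3 the index $j$ is arbitrary, and we use the notation of Appendix~\ref{app:move}. Superscripts indicate the knot set.

\paragraph{Step 1. Perturbing the projection.}
Let $U\in\Rg_\epsilon$. The difference $\chi_i^U-\chi_i^T$ is supported in $\tJ_i$ and bounded by $C\epsilon$. We have $\Lambda_a=\chi_{a-1}-\chi_a$, with $\chi_{-1}=1$ and $\chi_{K+1}=0$. So \eqref{eq:hat} and \eqref{eq:N2} give $\|h_a^U-h_a^T\|\le C\epsilon$ and $\|h_a^U-h_a^T\|_\star\le C\epsilon\pi_a$.

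The two tridiagonal Gram matrices thus differ by at most $C\epsilon$ in each entry. By \eqref{eq:decay}, the $(a,b)$ entry of $\Gamma_U^{-1}-\Gamma_T^{-1}=\Gamma_U^{-1}(\Gamma_T-\Gamma_U)\Gamma_T^{-1}$ is at most $C\epsilon(1+|a-b|)2^{-|a-b|}$ in absolute value. Hence $\|\widetilde h_a^U-\widetilde h_a^T\|_\star\le C\epsilon\pi_a$. The three coefficients in \eqref{eq:kappa} change by factors $1+O(\epsilon)$, as the cell lengths and the norms of the hats do. From \eqref{eq:decay}, \eqref{eq:N1}, \eqref{eq:kappa} and \eqref{eq:mu} we conclude that
\begin{equation}\label{eq:perturb}
 \|(P_U-P_T)x\|_\star\le C\epsilon\|x\|_\star,\qquad[\kappa_U-\kappa_j]\le C\epsilon\ell_j^{-3/2}.
\end{equation}

\paragraph{Step 2. Linearization.}
Put $\Upsilon_j=\zeta_j^\top\Xi\kappa_j$. Let $U,U'\in\Rg_\epsilon$, let $t$ be an integer with $|t-m_j|\le\epsilon\ell_j$, and set $x=(I-P_U)\one_{>t}$ and $y=\kappa_{U'}$. We claim that
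\begin{equation}\label{eq:linear}
 \Bigl|x^\top YY^\top y-\sum_lH_{jl}(u_l-m_l)-\Upsilon_j-d\ip xy\Bigr|
 \le C\epsilon^{1/4}\alpha_j\Bigl(\xi_j+\sum_l\pi_l^{-1}w_l(U)\Bigr).
\end{equation}

Let $\psi_l=\one_{>m_l}-\chi^T_{i(l)}$. This vector is supported in $\tJ_{i(l)}$ and bounded by one, and $\zeta_l=(I-P_T)\psi_l$. Similarly, $x=(I-P_U)(\one_{>t}-\chi^U_{i(j)})$. By the definition of an atom, $\|\one_{>t}-\one_{>m_j}\|_\star\le C\epsilon^{1/4}\sqrt{\ell_j}$. Also $\mu(\zeta_j)=0$. Using \eqref{eq:N2}, \eqref{eq:proj}, \eqref{eq:mu} and \eqref{eq:perturb}, we obtain
\begin{equation}\label{eq:zeta}
 [\zeta_j]\le C\sqrt{\ell_j},\qquad[x-\zeta_j]\le C\epsilon^{1/4}\sqrt{\ell_j}.
\end{equation}
Then \eqref{eq:bilinear} controls the noise:
\[
 |x^\top\Xi y-\Upsilon_j|\le|(x-\zeta_j)^\top\Xi y|+|\zeta_j^\top\Xi(y-\kappa_j)|\le C\epsilon^{1/4}\alpha_j\xi_j.
\]

For the signal, $F^\top\kappa_j=D_j$, so $\|F^\top y-D_j\|\le\sqrt{\En_j}\,\mu(y-\kappa_j)\le C\epsilon\|D_j\|$. Next, $F^\top x=\sum_l\ip{r_l}xD_l$, where $r_l$ is formed from $U$. If $u_l\ne m_l$, then $(\varphi_{m_l}-\varphi_{u_l})/(u_l-m_l)$ differs from $\one_{>m_l}$ by at most one, at no more than $\epsilon\ell_l$ points. Therefore
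\[
 \|r_l-(u_l-m_l)\psi_l\|\le C|u_l-m_l|\sqrt{\epsilon\ell_l}.
\]
Both vectors are supported in $\tJ_{i(l)}$, and $\ip{\psi_l}{\zeta_j}=\ip{\zeta_l}{\zeta_j}$. So \eqref{eq:N1} and \eqref{eq:zeta} give
\begin{equation}\label{eq:psi}
 |\ip{\zeta_l}{\zeta_j}|\le C\pi_l^{-1}\sqrt{\ell_l\ell_j},\qquad
 \bigl|\ip{r_l}x-(u_l-m_l)\ip{\zeta_l}{\zeta_j}\bigr|\le C\epsilon^{1/4}\pi_l^{-1}|u_l-m_l|\sqrt{\ell_l\ell_j}.
\end{equation}
Substituting these bounds into $x^\top YY^\top y=\ip{F^\top x}{F^\top y}+x^\top\Xi y+d\ip xy$ proves \eqref{eq:linear}.

\paragraph{Step 3. The first-order conditions.}
Let $S,S^+\in\Rg_\epsilon$ differ only in their $j$th points, which are $s$ and $s+1$. Since $\varphi_s-\varphi_{s+1}=\one_{>s}$, \eqref{eq:ranktwo} reads
\[
 P_S-P_{S^+}=\kappa_Sx_+^\top+x\kappa_{S^+}^\top,\qquad x=(I-P_S)\one_{>s},\quad x_+=(I-P_{S^+})\one_{>s}.
\]
Hence $\RSS(S^+)-\RSS(S)=x_+^\top YY^\top\kappa_S+x^\top YY^\top\kappa_{S^+}$. Apply \eqref{eq:linear} to both terms. The two multiples of $d$ cancel, because $\ip{x_+}{\kappa_S}+\ip x{\kappa_{S^+}}=\tr(P_S-P_{S^+})=0$.

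The difference $\RSS(S^+)-\RSS(S)$ is nonnegative when $S=\hS$ and nonpositive when $S^+=\hS$. Moving the $j$th knot by one step changes $\sum_lH_{jl}(u_l-m_l)$ by $H_{jj}\le C\alpha_j^2$. Let $\widehat s$ and $m$ be the vectors of fitted and true knots, and put
\[
 A=\diag(\alpha_l),\qquad\tH=A^{-1}HA^{-1},\qquad R=\tH A(\widehat s-m)+A^{-1}\Upsilon.
\]
The two inequalities together show that, on $\Gd$,
\[
 |R_j|\le C\epsilon^{1/4}\Bigl(\xi_j+\sum_l(2/3)^{|l-j|}w_l(\hS)\Bigr)+C\alpha_j.
\]
By \eqref{eq:xi} and \eqref{eq:wtail},
\begin{equation}\label{eq:rem}
 \max_j\mathbb E\bigl(\one_\Gd|R_j|\bigr)=o\bigl(\sqrt{1+d/\En_*}\bigr).
\end{equation}

\paragraph{Step 4. Inverting $\tH$.}
Let $\Psi_{jl}=\ip{\zeta_j}{\zeta_l}/\sqrt{\ell_j\ell_l}$. Since $\ell_l=\sqrt{\En_l}/\alpha_l$, all $L_i$ are at least $2$ for large $n$. A combination $g=\sum_lc_l\zeta_l$ is affine on each $[m_i+1,m_{i+1}]$, and the two affine pieces adjacent to $m_l$, evaluated at $m_l$, differ by $c_l$. By \eqref{eq:sumint} and \eqref{eq:affine}, $\sum_l\ell_lc_l^2\le C\|g\|^2$. Thus $\Psi\succeq cI$.

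The matrix $\tH$ is the entrywise product of $\Psi$ and the Gram matrix of the unit vectors $D_l/\|D_l\|$. The matrix $\widetilde Q=A^{-1}QA^{-1}$ has the same form, with the vectors $(D_l,\sqrt d\,\kappa_l)/\|D_l\|$. The Schur product theorem gives
\begin{equation}\label{eq:schur}
 \tH\succeq cI,\qquad\widetilde Q\succeq c\diag\bigl(1+d\|\kappa_l\|^2/\|D_l\|^2\bigr).
\end{equation}
By \eqref{eq:psi}, $|\tH_{jl}|\le|\Psi_{jl}|\le C(2/3)^{|j-l|}$. Fix $j$, and let $E=\diag(e^{a|l-j|})$. Bounding row and column sums shows that, for a small absolute constant $a>0$,
\[
 \|E\tH E^{-1}-\tH\|_{\rm op}\le C\sum_{r\ge1}(2/3)^r(e^{ar}-1)\le c/2.
\]
So $\|E\tH^{-1}E^{-1}\|_{\rm op}\le C$, and $|(\tH^{-1})_{lj}|\le Ce^{-a|l-j|}$. In particular, the absolute row sums of $\tH^{-1}$ are bounded.

Now take $j=j_n$. Since $\Pb(\Gd)\to1$, \eqref{eq:rem} gives
\begin{equation}\label{eq:bahadur}
 \alpha_j(\widehat s_j-m_j)=-(\tH^{-1}A^{-1}\Upsilon)_j+o_\Pb\bigl(\sqrt{1+d/\En_*}\bigr).
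\end{equation}
By \eqref{eq:schur} and $(\tH^{-1})_{jj}\ge1/\tH_{jj}\ge c$,
\[
 \alpha_j^2\Sigma_{jj}=(\tH^{-1}\widetilde Q\tH^{-1})_{jj}\ge c\bigl(1+d\|\kappa_j\|^2/\|D_j\|^2\bigr).
\]
Moreover, $\|\kappa_j\|\ge|\ip{\kappa_j}{h_j^T}|\ge\ell_j^{-1}\max(L_{j-1},L_j)^{-1/2}$ by \eqref{eq:hat}. Under either alternative in the theorem, it follows that $1+d/\En_*=O(\alpha_j^2\Sigma_{jj})$. The remainder in \eqref{eq:bahadur} is therefore $o_\Pb(\alpha_j\sqrt{\Sigma_{jj}})$.

\paragraph{Step 5. The limit.}
Because $F^\top\zeta_l=0$ and $\zeta_l\perp\kappa_l$, we have $\Upsilon_l=\zeta_l^\top Z\widetilde D_l$, where $\widetilde D_l=D_l+Z^\top\kappa_l$. The vectors $\widetilde D_l$ depend only on $P_TZ$, which is independent of the vectors $Z^\top\zeta_l$. Given $P_TZ$, the vector $A^{-1}\Upsilon$ is thus centered Gaussian, with covariance
\[
 \widehat Q_{ll'}=\Psi_{ll'}\frac{\ip{\widetilde D_l}{\widetilde D_{l'}}}{\|D_l\|\|D_{l'}\|},
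 \qquad\mathbb E\widehat Q=\widetilde Q.
\]
By \eqref{eq:N1} and \eqref{eq:kappa}, $\|\kappa_l\|\le C\|D_l\|/\sqrt{\En_*}$. The standard deviation of $\ip{\widetilde D_l}{\widetilde D_{l'}}$ is at most $\|D_l\|\|\kappa_{l'}\|+\|D_{l'}\|\|\kappa_l\|+\sqrt{2d}\,\|\kappa_l\|\|\kappa_{l'}\|$. Hence
\[
 \max_{l,l'}\mathbb E|\widehat Q_{ll'}-\widetilde Q_{ll'}|\le C\bigl(\En_*^{-1/2}+\sqrt d/\En_*\bigr)\longrightarrow0.
\]
The absolute row sums of $\tH^{-1}$ are bounded and $\alpha_j^2\Sigma_{jj}\ge c$. So the leading term in \eqref{eq:bahadur} is conditionally centered Gaussian, with variance $\alpha_j^2\Sigma_{jj}\{1+o_\Pb(1)\}$. Dividing \eqref{eq:bahadur} by $\alpha_j\sqrt{\Sigma_{jj}}$ and applying Slutsky's lemma proves the theorem.\hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Anastasiou and Papanastasiou(2022)]{MID}
A.~Anastasiou and A.~Papanastasiou. Generalized multiple change-point detection in the structure of multivariate, possibly high-dimensional, data sequences. arXiv:2211.06856, 2022.

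\bibitem[Baranowski et~al.(2019)]{NOT}
R.~Baranowski, Y.~Chen and P.~Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B}, 81, 2019.

\bibitem[Chen(2021)]{Chen}
Y.~Chen. Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. \emph{Biometrika}, 108, 2021.

\bibitem[Ciesielski(1966)]{Ciesielski}
Z.~Ciesielski. Properties of the orthonormal Franklin system, II. \emph{Studia Math.}, 27, 1966.

\bibitem[Combes and Thomas(1973)]{CT}
J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

\bibitem[Demko(1977)]{Demko}
S.~Demko. Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.}, 14, 1977.

\bibitem[Do et~al.(2025)]{CPLASS}
L.~Do et~al. Change-in-velocity detection for multidimensional data. arXiv:2510.27150, 2025.

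\bibitem[Do et~al.(2026)]{DDM}
L.~Do, D.~Do and S.~A. McKinley. Consistency of penalized maximum likelihood estimation for multidimensional change-in-velocity detection. arXiv:2610.04191, 2026.

\bibitem[Fearnhead et~al.(2019)]{CPOP}
P.~Fearnhead, R.~Maidstone and A.~Letchford. Detecting changes in slope with an $L_0$ penalty. \emph{J. Comput. Graph. Statist.}, 28, 2019.

\bibitem[Feder(1975)]{Feder}
P.~I. Feder. On asymptotic distribution theory in segmented regression problems: identified case. \emph{Ann. Statist.}, 3, 1975.

\bibitem[Fryzlewicz(2026)]{LABS}
P.~Fryzlewicz. LABS: Extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122, 2026.

\bibitem[Hinkley(1969)]{Hinkley}
D.~V. Hinkley. Inference about the intersection in two-phase regression. \emph{Biometrika}, 56, 1969.

\bibitem[Laurent and Massart(2000)]{LM}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.

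\bibitem[Pilliat et~al.(2023)]{PCV}
E.~Pilliat, A.~Carpentier and N.~Verzelen. Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.}, 17, 2023.

\bibitem[Scott and Zhang(1990)]{SZ}
L.~R. Scott and S.~Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.}, 54, 1990.

\bibitem[Verzelen et~al.(2023)]{VFLR}
N.~Verzelen, M.~Fromont, M.~Lerasle and P.~Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Widman(1971)]{Widman}
K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5, 1971.

\bibitem[Yu et~al.(2022)]{YCX}
Y.~Yu, S.~Chatterjee and H.~Xu. Localising change points in piecewise polynomials of general degrees. \emph{Electron. J. Stat.}, 16, 2022.

\bibitem[Zheng et~al.(2022)]{ZEF}
C.~Zheng, I.~A. Eckley and P.~Fearnhead. Consistency of a range of penalised cost approaches for detecting multiple changepoints. \emph{Electron. J. Stat.}, 16, 2022.

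\end{thebibliography}
\end{document}
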